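# Striped Ground States of the Dipolar Ising Model from the Degree-4 Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stripes appear in many systems where a short-range attraction competes with a long-range repulsion. The standard lattice model is the Ising model on $\mathbb Z^d$ with a ferromagnetic nearest-neighbor coupling $J$ and an antiferromagnetic coupling $|x-y|^{-p}$. Its ground states are conjectured to be periodic stripes whenever the best stripes are wide. This is known for $p\ge d+2$, a range that excludes the physical dipolar case $d=2$, $p=3$. We prove the conjecture for all $d\ge2$ and all $p>d$. In particular, the planar dipolar model has striped ground states for every sufficiently large $J$. The main step is an explicit degree-4 sum-of-squares (SoS) certificate, in which weights on triangles of the Johnson graph yield a positive semidefinite signed Laplacian. This settles one coupling for each stripe width. A local inequality then covers all the couplings in between.

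## 1 Introduction

Periodic patterns arise in thin magnetic films, block copolymers and charged monolayers. For example, let $\sigma_x\in\{-1,+1\}$ be the out-of-plane magnetization of a film at a site $x\in\mathbb Z^d$. Exchange favors equal labels at neighboring sites, while a long-range force favors different labels at every pair of sites. The state at zero temperature minimizes the quadratic form

$$H(\sigma)=-J\sum_{\{x,y\}:\,|x-y|=1}(\sigma_x\sigma_y-1)+\sum_{\{x,y\}:\,x\neq y}\frac{\sigma_x\sigma_y-1}{|x-y|^p}.\tag{1}$$

The dipolar interaction corresponds to $d=2$ and $p=3$. Put $J_c=\sum_{z:\,z_1>0}z_1|z|^{-p}$, which is infinite when $p\le d+1$. The best striped labeling becomes wider as $J\uparrow J_c$. The *stripe conjecture* asserts that, in this regime, it is optimal among all labelings. For the dipolar model, see MacIsaac et al. (1995) for numerical evidence and Fermi and Giuliani (2022) for a review.

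Several cases are known. For instance, Giuliani, Lebowitz and Lieb (2006) solved the one-dimensional problem by reflection positivity. For $p>2d$, Giuliani, Lieb and Seiringer (2014) showed that stripes are asymptotically optimal as $J\uparrow J_c$, and Giuliani and Seiringer (2016) showed that they are exactly optimal. Daneri and Runa (2019), building on Goldman and Runa (2019), reached $p\ge d+2$, and Kerschbaum (2021) went slightly below this exponent in a continuum model. These higher-dimensional results all work near a finite $J_c$. For the dipolar model, Fermi and Giuliani (2022) proved optimality among states whose domain walls are straight lines. To our knowledge, the conjecture was open for every $d\geq 2$ and $d<p\le d+1$.

In this work, we treat (1) as an exact inference problem, with stripes in the role of the ground truth. Bello, Ke and Honorio (2021) explained why degree-4 SoS can certify a labeling that the basic semidefinite program (SDP) cannot. Its extra dual variables are weights on the Johnson and Kneser graphs, and these can be chosen to make a signed Laplacian positive semidefinite. We find suitable Johnson weights for (1) in closed form.

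**Contributions.** We prove the stripe conjecture for all $d\ge2$ and $p>d$, and we determine all periodic minimizers in that regime (Theorem 1). We also show that, in the plane, every width $h\ge2$ is the ground state at an explicit coupling where degree-4 SoS is tight (Theorem 2). The SDP is never tight at a width $h\ge3$ (Proposition 1).

We claim tightness of degree-4 SoS only at those explicit couplings. The passage to the remaining couplings uses a further combinatorial argument.

## 2 Preliminaries

Throughout, $d\ge2$ and $\beta=p-d>0$. Positive constants $c,C$ depend only on $d$ and $p$, and may change from line to line. We write $\hat g(q)=\sum_n g(n)e^{-inq}$. A *wall* is a nearest-neighbor bond whose endpoints have different labels.

**Problem definition.** For a periodic labeling $\sigma:\mathbb Z^d\to\{\pm1\}$, let $\langle\cdot\rangle$ denote the average over its translates. Its energy per site is

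$$E_J(\sigma)=\Big\langle J\sum_{i=1}^d(1-\sigma_0\sigma_{\mathbf e_i})-\frac12\sum_{z\ne0}\frac{1-\sigma_0\sigma_z}{|z|^p}\Big\rangle .$$

A *ground state* is a minimizer of $E_J$ over periodic labelings of all periods. The *stripes of width $h$* are the labelings $\sigma_z=(-1)^{\lfloor (z_i-n)/h\rfloor}$, with $1\le i\le d$ and $n\in\mathbb Z$. Their energy is denoted by $E_J(h)$.

Expand $\sigma$ in characters $e^{iq\cdot z}$. The squared moduli of the coefficients form a probability measure $S$ on $(-\pi,\pi]^d$. We use the variables $s_i=\sin^2(q_i/2)$, and $s=\sin^2(q/2)$ in one dimension. Define

$$D_i(r)=\langle \mathbf 1[\sigma_0\ne\sigma_{r\mathbf e_i}]\rangle=\int\sin^2(rq_i/2)\,dS,\qquad \rho_i=D_i(1),\qquad\rho=\sum_i\rho_i .$$

Then

$$E_J(\sigma)=2J\rho-\int V\,dS,\qquad V(s_1,\dots,s_d)=\frac12\sum_{z\neq0}\frac{1-\cos q\cdot z}{|z|^p}.\tag{2}$$

Let $v(s)=V(s,0,\dots,0)$ and $k(r)=\sum_{z:\,z_1=r}|z|^{-p}$. In integrals over $\alpha\in(0,\infty)$, we abbreviate $a=\sinh^2(\alpha/2)$.

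**Lemma 1.**

(a) For $r\ge1$, we have $k(r)=\int e^{-\alpha r}\mu(\alpha)\,d\alpha$, where $\mu(\alpha)=c\sum_{n\in\mathbb Z^{d-1}}(\alpha^2-4\pi^2|n|^2)_+^{\beta/2}$. Moreover,
$$v(s)=\int\frac{s}{a+s}\,w(\alpha)\,d\alpha,\qquad w(\alpha)=\tfrac12\coth(\alpha/2)\,\mu(\alpha).$$
In particular, $v$ is strictly concave.

(b) If $0\le t_i\le s_i\le1$ for all $i$, then $V(s)-V(t)\le\sum_i\big(v(s_i)-v(t_i)\big)$.

(c) If $t_i\geq 0$ and $\sum_it_i\le1$, then $V(t)\le v(\sum_it_i)$. The inequality is strict if two coordinates are positive.

Representations such as (a) also underlie the reflection positivity method. Proofs are deferred to Appendix A.

### 2.1 Semidefinite Programming Relaxation

Fix a period divisible by $2h$. The SDP replaces $(\sigma_x\sigma_y)$ on this torus by a positive semidefinite matrix with unit diagonal. After averaging over translations, $S$ may be any symmetric probability measure on the frequencies of the torus. The value is therefore $\min_q\,(2J\sum_is_i-V(s))$, which is the bound of Luttinger and Tisza (1946).

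**Proposition 1.** For every $h\ge3$ and every $J$, the SDP value is strictly smaller than $E_J(h)$.

### 2.2 Sum-of-Squares Hierarchy

The degree-4 relaxation works with the pair variables $Y_{xy}=\sigma_x\sigma_y$, which index the vertices of the Johnson graph. Adjacent vertices obey $Y_{xy}Y_{yz}=Y_{xz}$, and hence

$$(Y_{xy}+Y_{yz}-Y_{xz}-1)^2=4\,(1-Y_{xy}-Y_{yz}+Y_{xz}).$$

Thus each triangle $\{xy,yz,xz\}$ of the Johnson graph gives a triangle inequality (Barahona and Mahjoub, 1986). Summing these along a coordinate line yields

$$D_i(r)\le r\rho_i .\tag{3}$$

These are the only degree-4 inequalities that we need.

## 3 On Stripe Formation from the Degree-4 SoS Hierarchy

Our main result is the following.

**Theorem 1.** Let $d\ge2$ and $p>d$. There are an integer $h_0$ and couplings $J^+_{h_0}<J^+_{h_0+1}<\cdots$, tending to $J_c$, such that for every $h\ge h_0$:

1. at $J=J_h^+$, the ground states are exactly the stripes of widths $h$ and $h+1$;
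2. for $J_h^+<J<J_{h+1}^+$, the ground states are exactly the stripes of width $h+1$.

For $p\le d+1$, and in particular for the dipolar model, this covers all sufficiently large $J$.

**Remark 1.** The interaction is summable, so extending a labeling of a large box periodically changes its energy per site by $o(1)$. Hence the optimal stripes attain the thermodynamic ground-state energy. Repeating a finite perturbation with a period tending to infinity also shows that no such perturbation lowers (1).

### 3.1 The Dual Certificate

Fix $h\ge2$. We will use the polynomials

$$P_n(s)=\cos^2(nq/2)=\prod_{j=1}^n\Big(1-\frac{s}{\sin^2\frac{(2j-1)\pi}{2n}}\Big).\tag{4}$$

The spectrum of a stripe of width $h$ lies on a coordinate axis, at the zeros of $P_h$. The smallest zero, $s_*=\sin^2(\pi/2h)$, is double.

Complementary slackness asks for a certificate that vanishes at these zeros. To construct it, let

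$$g_n(m)=\frac{\sinh(\alpha/2)}{\cosh(n\alpha/2)}\,e^{\alpha(\frac{n-1}2-m)}\quad\text{for }0\le m<n,$$

and let $g_n(m)=0$ otherwise. Summing the geometric series gives

$$|\hat g_n(q)|^2=\frac a{a+s}\Big(1-\frac{P_n(s)}{\cosh^2(n\alpha/2)}\Big).\tag{5}$$

This is a polynomial minorant of $a/(a+s)$ that touches it at the zeros of $P_n$. Such minorants are familiar from the Beurling–Selberg problem (Carneiro, Littmann and Vaaler, 2013) and from linear programming bounds for energy (Cohn and Kumar, 2007).

Put $d\nu=\operatorname{sech}^2(h\alpha/2)\,w(\alpha)\,d\alpha$, and define

$$\varepsilon=\int d\nu,\qquad R(s)=P_h(s)\int\frac a{a+s}\,d\nu,\qquad b_r=\int\frac{\sinh((h-r)\alpha)}{\cosh^2(h\alpha/2)}\,\mu(\alpha)\,d\alpha,$$

$$\ell(s)=\sum_{r=1}^{h-1}b_r\big(1-P_r(s)\big),\qquad J_h=\frac12\sum_{r=1}^{h-1}rb_r .$$

The positive numbers $b_1,\dots,b_{h-1}$ are our dual weights for (3).

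**Lemma 2.** We have $v=\ell+\varepsilon-R$ on $[0,1]$, and $J_h\to J_c$ as $h\to\infty$.

Substituting the definitions into (2), we obtain

$$E_{J_h}(\sigma)=-\varepsilon+\Theta(\sigma)+\int Q\,dS,\tag{6}$$

where

$$\Theta(\sigma)=\sum_{i=1}^d\sum_{r=1}^{h-1}b_r\big(r\rho_i-D_i(r)\big)\ge0,\qquad Q(s)=\varepsilon+\sum_i\ell(s_i)-V(s).$$

By Lemma 2, $Q$ equals $R$ on each axis. The convolution operator with symbol $Q$ therefore annihilates stripes of width $h$. After conjugation by such a labeling, it is the Laplacian of a signed graph. It remains to show that this Laplacian is positive semidefinite.

### 3.2 The Relation between Positivity and Concavity

Let $\bar R=R\,\mathbf 1_{[0,s_*]}$ and $\bar\ell=v-\varepsilon+\bar R$. For $s\in[0,1]^d$, put $t_i=\min(s_i,s_*)$ and $T=\sum_it_i$.

**Lemma 3.** Suppose that $s_*\le1/d$. Then $\bar\ell$ is concave and $C^1$ on $[0,1]$, and

$$Q(s)\ \ge\sum_{i:\,s_i>s_*}R(s_i)+\bar R(T)+\Big[\sum_i\bar\ell(t_i)-\bar\ell(T)\Big]+\big[v(T)-V(t)\big].\tag{7}$$

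All four terms on the right are nonnegative.

**Theorem 2.** Suppose that $\sin^2(\pi/2h)\le1/d$, which in the plane means $h\ge2$. At $J=J_h$, the ground states are exactly the stripes of width $h$. At this coupling, the degree-4 SoS relaxation is tight on every torus whose side is divisible by $2h$.

### 3.3 Connections between Consecutive Widths

Since $E_J$ is affine in $J$, it is enough to treat the couplings at which two consecutive widths tie. We reach them by applying (5) a second time, with $n=h+1$.

Let $\eta=\int\hat g_{h+1}(0)^2\,d\nu$. Regard $G(n)=g_{h+1}(n)$, a nonnegative function of $\alpha$, as a vector in $\mathcal H=L^2(\nu/\eta)$. Define

$$A(n)=\tfrac12\big(G(n)+G(n-h)\big),\qquad u(s)=\|\hat A(q)\|^2,\qquad\lambda=\sum_{n=0}^h\|G(n)\|^2 .$$

Then $u=\eta^{-1}P_h\int|\hat g_{h+1}|^2d\nu$ is a polynomial in $s$ of degree at most $2h$. It satisfies $0\le u\le u(0)=1$ on $[0,1]$. By (5),

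$$\eta\,u\le R,\quad\text{with equality exactly where }P_hP_{h+1}=0.\tag{8}$$

The filter $A$ detects a shortage of walls.

**Lemma 4.** Let $f:\mathbb Z\to\{\pm1\}$, and let $N_n$ count its walls between sites $n$ and $n+h$. Then

$$\min\Big\{\lambda,\ \Big\|\sum_nA(n)f(n)\Big\|^2\Big\}\ \ge\ \sum_{n=0}^h\|G(n)\|^2(1-N_n).$$

For a labeling that depends on one coordinate, averaging Lemma 4 and using (8) gives $\int Q\,dS\ge\eta\lambda(1-h\rho)$. The next result extends this to all labelings. Put

$$\tau_i=\min(1,s_i/s_*),\qquad\chi=\sum_{i<j}\tau_i\tau_j .$$

The function $\chi$ vanishes exactly on the axes. It plays the role of the corner energy of Giuliani, Lebowitz and Lieb (2011) and the cross term of Goldman and Runa (2019).

**Proposition 2.** For all sufficiently large $h$ and every periodic labeling,

$$\int Q\,dS\ \ge\ \eta\lambda(1-h\rho)+c\,\eta\int\chi\,dS .$$

Theorem 1 follows with $J_h^+=J_h+\eta\lambda h/2$.

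## 4 Example

We illustrate the certificate for the planar dipolar model at $h=3$, the first width covered by Proposition 1. The numbers below are rounded and are not used in the proofs.

The stripe spectrum has mass $8/9$ at $s=1/4$ and mass $1/9$ at $s=1$. We have $v(1/4)\approx2.754$, $v'(1/4)\approx4.887$ and $v(1)\approx4.985$. By Lemma 2, $\varepsilon+\ell$ is the quadratic that matches these three values. This gives

$$b_1\approx3.612,\qquad b_2\approx0.638,\qquad\varepsilon\approx1.373,\qquad J_3\approx2.443 .$$

At this coupling, the SDP can place all of its mass at $s=1/4$ and reach $-1.532$. That solution is a sine wave, which is not a labeling. Giving weight $b_2$ to the inequalities $D_i(2)\le2\rho_i$ raises the bound to $-1.373$, the energy of the stripes of width three.

## 5 Concluding Remarks

We proved the stripe conjecture for every summable power-law interaction in every dimension $d\ge2$. The proof combines an explicit degree-4 certificate with a local inequality that links consecutive widths.

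We have not computed $h_0$. Below it, Theorem 2 gives at most one coupling per width, so the full phase diagram at small $J$ remains open. We also do not classify nonperiodic infinite-volume ground states, such as possible interfaces between two stripe orientations.

## References

- Barahona, F. and Mahjoub, A. R. (1986). On the cut polytope. *Math. Program.* 36.
- Bello, K., Ke, C. and Honorio, J. (2021). A thorough view of exact inference in graphs from the degree-4 sum-of-squares hierarchy. arXiv:2102.08019.
- Carneiro, E., Littmann, F. and Vaaler, J. D. (2013). Gaussian subordination for the Beurling–Selberg extremal problem. *Trans. Amer. Math. Soc.* 365.
- Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20.
- Daneri, S. and Runa, E. (2019). Exact periodic stripes for minimizers of a local/nonlocal interaction functional in general dimension. *Arch. Ration. Mech. Anal.* 231.
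- Fermi, D. and Giuliani, A. (2022). Periodic striped states in Ising models with dipolar interactions. In *The Physics and Mathematics of Elliott Lieb*, EMS Press.
- Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- Giuliani, A., Lebowitz, J. L. and Lieb, E. H. (2006). Ising models with long-range antiferromagnetic and short-range ferromagnetic interactions. *Phys. Rev. B* 74.
- Giuliani, A., Lebowitz, J. L. and Lieb, E. H. (2011). Checkerboards, stripes, and corner energies in spin models with competing interactions. *Phys. Rev. B* 84.
- Giuliani, A., Lieb, E. H. and Seiringer, R. (2014). Formation of stripes and slabs near the ferromagnetic transition. *Comm. Math. Phys.* 331.
- Giuliani, A. and Seiringer, R. (2016). Periodic striped ground states in Ising models with competing interactions. *Comm. Math. Phys.* 347.
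- Goldman, M. and Runa, E. (2019). On the optimality of stripes in a variational model with non-local interactions. *Calc. Var. Partial Differential Equations* 58.
- Kerschbaum, A. (2021). Striped patterns for generalized antiferromagnetic functionals with power law kernels of exponent smaller than $d+2$. arXiv preprint.
- Luttinger, J. M. and Tisza, L. (1946). Theory of dipole interaction in crystals. *Phys. Rev.* 70.
- MacIsaac, A. B., Whitehead, J. P., Robinson, M. C. and De'Bell, K. (1995). Striped phases in two-dimensional dipolar ferromagnets. *Phys. Rev. B* 51.

## Appendix A. Detailed Proofs

We will use one elementary fact several times.

**Fact 1.** If a sum $\sum_if_i(z_i)$ of real functions takes at most two values on a product set, then at most one $f_i$ is nonconstant.

Indeed, two nonconstant summands produce at least three values. Consequently, a labeling whose measure $S$ is supported on the axes depends on only one coordinate.

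### A.1 Proof of Lemma 1

(a) The Fourier transform of $y\mapsto(r^2+|y|^2)^{-p/2}$ on $\mathbb R^{d-1}$ is a positive constant times $(|\xi|/r)^{(\beta+1)/2}K_{(\beta+1)/2}(r|\xi|)$. The Bessel function satisfies

$$K_m(x)=\frac{\sqrt\pi\,(x/2)^m}{\Gamma(m+\frac12)}\int_1^\infty e^{-xy}(y^2-1)^{m-1/2}\,dy .$$

So the transform equals $c\int e^{-\alpha r}(\alpha^2-|\xi|^2)_+^{\beta/2}d\alpha$, and Poisson summation gives the formula for $k(r)$. The formula for $v$ follows from $v=\sum_{r\ge1}k(r)(1-\cos rq)$ and

$$\sum_{r\ge1}e^{-\alpha r}(1-\cos rq)=\tfrac12\coth(\alpha/2)\,\frac s{a+s}.$$

(b), (c) For $\gamma>0$, let $\theta_\gamma(q)=\sum_{n\in\mathbb Z}e^{-\gamma n^2}\cos nq$. The Jacobi triple product gives

$$\vartheta_\gamma(s):=\frac{\theta_\gamma(q)}{\theta_\gamma(0)}=\prod_{n\ge1}\Big(1-s\operatorname{sech}^2\big((n-\tfrac12)\gamma\big)\Big).$$

Writing $|z|^{-p}$ as a mixture of Gaussians and applying Tonelli's theorem, we get

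$$V(s)=\frac1{2\Gamma(p/2)}\int_0^\infty\theta_\gamma(0)^d\Big(1-\prod_i\vartheta_\gamma(s_i)\Big)\gamma^{p/2-1}d\gamma .$$

The function $\vartheta_\gamma$ is decreasing with values in $(0,1]$. Telescoping gives

$$\prod_i\vartheta_\gamma(t_i)-\prod_i\vartheta_\gamma(s_i)\le\sum_i\big(\vartheta_\gamma(t_i)-\vartheta_\gamma(s_i)\big),$$

which proves (b).

For $0<b<1$ and $\sum_i t_i\le1$, we have $\prod_i(1-bt_i)\ge1-b\sum_it_i>0$. The first inequality is strict if two coordinates are positive. Applying it to each factor of $\vartheta_\gamma$ proves (c). ∎

### A.2 Proof of Proposition 1

The spectrum of a stripe charges both $\pi/h$ and $3\pi/h$. If the SDP value were $E_J(h)$, both frequencies would minimize $2Js-v(s)$ among the torus frequencies on that axis. For $h\ge3$, the value of $s$ at $2\pi/h$ lies strictly between its values at these two frequencies. This contradicts strict convexity of $2Js-v(s)$. ∎

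### A.3 Proof of Lemma 2

We have

$$|\hat g_h(0)|^2-|\hat g_h(q)|^2=4\sum_{r=1}^{h-1}\big(1-P_r(s)\big)\sum_mg_h(m)g_h(m+r),$$

and a geometric sum gives

$$4w(\alpha)\sum_mg_h(m)g_h(m+r)=\frac{\sinh((h-r)\alpha)}{\cosh^2(h\alpha/2)}\,\mu(\alpha).$$

Thus the integral of $|\hat g_h(0)|^2-|\hat g_h(q)|^2$ against $w$ equals $\ell$. By (5), it also equals $v-\varepsilon+R$.

The ratio in the last display is at most $2e^{-r\alpha}$ and converges to it as $h\to\infty$. Hence $b_r\le2k(r)$ and $b_r\to2k(r)$. It follows that $J_h\to\sum_{r\geq 1}rk(r)=J_c$, whether or not this sum is finite. ∎

### A.4 Proof of Lemma 3

For $r<h$, every factor of $P_r$ in (4) is nonnegative and decreasing on $[0,s_*]$. So $P_r$ is convex there, and $\bar\ell=\ell$ is concave there. On $[s_*,1]$, the function $\bar\ell=v-\varepsilon$ is concave by Lemma 1(a). The two pieces join in a $C^1$ way because $R$ has a double zero at $s_*$. Thus $\bar\ell$ is concave, and it is subadditive since $\bar\ell(0)=0$.

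By Lemma 1(b), Lemma 2 and $R(s_*)=0$,

$$Q(s)-Q(t)\ge\sum_i\big(R(s_i)-R(t_i)\big)=\sum_{i:\,s_i>s_*}R(s_i).$$

Since $T\le1$ and $\varepsilon-v(T)=\bar R(T)-\bar\ell(T)$, the last three terms of (7) sum to $Q(t)$. The first two terms are nonnegative by definition, the third by subadditivity, and the fourth by Lemma 1(c). ∎

### A.5 Proof of Theorem 2

By (6) and Lemma 3, $E_{J_h}(\sigma)\ge-\varepsilon$. Stripes of width $h$ have $\Theta=0$ and $\int Q\,dS=0$, so they attain this value. The lower bound uses only (3) and the fact that $S$ is a probability measure. Both hold for a degree-4 pseudoexpectation averaged over translations, which proves tightness.

Now let $\sigma$ be a ground state. Then $\Theta=0$, and $Q$ vanishes on the support of $S$. By (7) and the strict case of Lemma 1(c), this support lies on the axes. Hence $\sigma_z=f(z_i)$ for some $i$.

On an axis $Q=R$, so $P_h$ vanishes on the spectrum of $f$. This means $f(n+h)=-f(n)$. The walls of $f$ are therefore $h$-periodic, with an odd number in each period.

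The quantity $r\rho_i-D_i(r)$ is the average of $N-\mathbf 1[N\text{ odd}]$, where $N$ counts the walls among $r$ consecutive bonds. Taking $r=h-1$, we see that

$$\Theta=0\quad\Longrightarrow\quad\text{every maximal constant run of } f \text{ has length at least } h-1.\tag{9}$$

Since $3(h-1)>h$, there is exactly one wall per period. So $\sigma$ is a stripe of width $h$. ∎

### A.6 Proof of Lemma 4

The right side is at most $\lambda$, and it is nonpositive if every $N_n\ge1$. We may therefore assume that $f$ is constant, say $+1$, on $[m,m+h]$ for some $0\le m\le h$.

For each $0\le n\le h$, one of $n$ and $n+h$ lies in this interval. Thus $\zeta_n=\frac12(f(n)+f(n+h))\ge0$. The vectors $G(n)$ have nonnegative inner products, so

$$\Big\|\sum_nA(n)f(n)\Big\|^2=\Big\|\sum_{n=0}^hG(n)\zeta_n\Big\|^2\ge\sum_{n=0}^h\|G(n)\|^2\zeta_n^2 .$$

Finally, $\zeta_n^2\ge1-N_n$. ∎

### A.7 Proof of Proposition 2

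Assume that $h$ is large. By Lemma 1(a), $w(\alpha)\asymp\alpha^{\beta-1}$ on $(0,1]$, and $w$ grows at most polynomially. Since $\hat g_{h+1}(0)=\tanh((h+1)\alpha/2)$, we get

$$\eta\asymp h^{-\beta},\qquad \int\alpha^2\,d\nu\le Ch^{-\beta-2}.$$

Also $0\le g_{h+1}(n)\le1-e^{-\alpha}\le\alpha$. Hence

$$\|G(n)\|\le C/h,\qquad\|A(n)\|\le C/h,\qquad\lambda\le C/h.\tag{10}$$

Let $F(q)=h^{-2}\big|\sum_{n=0}^{h-1}e^{inq}\big|^2$. For an integer $M$, define

$$U=\prod_iu(s_i),\qquad B=\prod_{i<j}\Big[1-\big(1-F(q_i)\big)\big(1-F(q_j)\big)\Big]^M .$$

Both lie in $[0,1]$, and $B=1$ on the axes. We need two lemmas. The first bounds $Q$ below by the squared symbol of a finite-range filter.

**Lemma 5.** There is $M=M(d,p)$ such that $Q\ge\eta\,(UB^2+c\chi)$.

*Proof.* We first show that $-\bar\ell''\ge ch^{4-\beta}$ on $[0,ds_*]\setminus\{s_*\}$.

Above $s_*$, restrict the integral $-v''=\int2a(a+s)^{-3}w\,d\alpha$ to $\alpha\in[1/h,2/h]$. Below $s_*$, all $P_r''$ with $r<h$ are nonnegative, so it is enough to consider $h/4\le r\le h/2$. The same restriction on $\alpha$ gives $b_r\ge ch^{-\beta-1}$. On $[0,s_*]$ we have $P_r\ge1/2$. Differentiating (4) twice and keeping only the two factors at the smallest zero gives

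$$P_r''\ge\frac{2P_r}{\sin^4(\pi/2r)}\ge ch^4.$$

Summing over $r$ proves the claim.

It follows that $\bar\ell(t)+\frac c2h^{4-\beta}t^2$ is subadditive on $[0,ds_*]$. So the third term of (7) is at least

$$ch^{4-\beta}\sum_{i<j}t_it_j\ \ge\ c_0\,\eta\chi$$

for a fixed $c_0>0$. If some $s_i>s_*$, the first term of (7) is at least $\eta u(s_i)\ge\eta U$, and we are done.

Suppose now that all $s_i\le s_*$. Let $\phi(\tau)=u(s_*\tau)$ for $\tau\le1$, and $\phi(\tau)=0$ for $\tau>1$. By (7) and (8),

$$Q/\eta\ge\phi\Big(\sum_i\tau_i\Big)+c_0\chi.\tag{11}$$

Markov's inequality states that a polynomial of degree $n$ bounded by $1$ on $[0,1]$ has derivative bounded by $2n^2$ there. We apply it twice to $u$, and recall that $u$ has a double zero at $s_*\asymp h^{-2}$. This shows that $\phi'$ is bounded by $C$ and is $C$-Lipschitz on $[0,\infty)$. We claim that

$$\phi\Big(\sum_i\tau_i\Big)\ge U-C\chi\sqrt U.\tag{12}$$

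The function $\phi(x+y)-\phi(x)\phi(y)$ vanishes when $xy=0$ and has a bounded mixed derivative. Its absolute value is therefore at most $Cxy$. Iterating gives $|\phi(\sum_i\tau_i)-U|\le C\chi$, which proves (12) when $U\ge1/4$.

If $U<1/4$, then the largest coordinate, say $\tau_1$, is at least $c$, because $1-U\le C\tau_1$. Hence $\sum_{j\ge2}\tau_j\le C\chi$. The inequality $0\le\phi(x)+y\phi'(x)+Cy^2$ holds for all $y\ge0$, and so $\phi'\ge-C\sqrt\phi$. Therefore

$$\sqrt{\phi\big(\textstyle\sum_i\tau_i\big)}\ge\sqrt{\phi(\tau_1)}-C\chi\ge\sqrt U-C\chi,$$

which again gives (12).

Choose $C_1$ with $C\sqrt U\le c_0/2+C_1U$. Then (11), (12) and $\phi\ge0$ imply

$$Q/\eta\ge U(1-C_1\chi)_++\tfrac12c_0\chi.\tag{13}$$

It remains to choose $M$. The function $1-F=4h^{-2}\sum_{r=1}^{h-1}(h-r)(1-P_r)$ is concave in $s$ on $[0,s_*]$. For $s\ge s_*$, we have $F\le1/(h^2s_*)\le1/2$. Thus $1-F(q_i)\ge\tau_i/2$, and so $B^2\le e^{-M\chi/2}$. For $M$ large in terms of $c_0$ and $C_1$,

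$$e^{-M\chi/2}\le(1-C_1\chi)_++\tfrac14c_0\chi\qquad\text{for all }\chi\ge0.$$

Together with (13) and $U\le1$, this proves the lemma. ∎

The second lemma bounds that filter in real space. Its proof includes an elementary statement in the spirit of Friedgut, Kalai and Naor (2002).

**Lemma 6.** With $M$ fixed as above,

$$\int UB^2\,dS\ge\lambda(1-h\rho)-Ch^{-1/2}\int\chi\,dS.$$

*Proof.* Define $W:\mathbb Z^d\to\mathcal H^{\otimes d}$ by $\hat W(q)=B(q)\,\hat A(q_1)\otimes\dots\otimes\hat A(q_d)$, and write $W\sigma=\sum_zW(z)\sigma_z$. Parseval's identity gives $\langle\|W\sigma\|^2\rangle=\int UB^2dS$.

The Fourier coefficients of $F$ are probability weights on $(-h,h)$, and $B$ is a fixed polynomial in the $F(q_i)$. So $W$ is supported in a cube $\Lambda=[-Ch,Ch]^d\cap\mathbb Z^d$, and $\|W(z)\|\le Ch^{-d}$ by (10). For $z$ uniform in $\Lambda$ and any two labelings,

$$\|W\sigma-W\sigma'\|\le C\,\mathbb P[\sigma_z\ne\sigma'_z].\tag{14}$$

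Since $B=1$ on the axes and $\|\hat A(0)\|=1$,

$$\sigma'_z=f(z_i)\quad\Longrightarrow\quad\|W\sigma'\|=\Big\|\sum_nA(n)f(n)\Big\|.\tag{15}$$

In particular, this norm is $1$ for a constant labeling.

Let $z,z'$ be independent and uniform in $\Lambda$. Let $z^i$ and $z^{ij}$ denote $z$ with the indicated coordinates replaced by those of $z'$. Put

$$\delta_i=\mathbb P[\sigma_z\ne\sigma_{z^i}],\qquad\kappa=\sum_{i<j}\mathbb E\big(\sigma_z-\sigma_{z^i}-\sigma_{z^j}+\sigma_{z^{ij}}\big)^2 .$$

**Bounding $\delta_i\delta_j$.** Choose four independent uniform values for each coordinate, and view $\sigma$ as a function on the resulting grid, indexed by $\{1,2,3,4\}^d$. Fix $i\ne j$ and consider two events:

- the value at $(1,\dots,1)$ changes when index $i$ becomes $2$;
- the value at $(3,\dots,3)$ changes when index $j$ becomes $4$.

They are independent, with probabilities $\delta_i$ and $\delta_j$. If both occur, Fact 1 shows that the function on the grid is not a sum of functions of one index. Then one of its mixed second differences is nonzero. There are at most $C$ such differences, and each is nonzero with probability at most $\kappa$. Hence

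$$\delta_i\delta_j\le C\kappa\qquad(i\ne j).\tag{16}$$

**Lower bounding $\|W\sigma\|^2$.** Let $N_{i,n}$ be the expected number of walls between positions $n$ and $n+h$ on the line through $z'$ in direction $i$. We claim that

$$\|W\sigma\|^2\ge\lambda-\sum_{i=1}^d\sum_{n=0}^h\|G(n)\|^2N_{i,n}-Ch^{-1/2}\kappa.\tag{17}$$

Fix a small constant $\delta>0$. If all $\delta_i\le\delta$, then $\mathbb P[\sigma_z\ne\sigma_{z'}]\le d\delta$. So $\sigma$ differs from some constant on at most a fraction $d\delta$ of $\Lambda$. For $\delta$ small enough, (14) and (15) give $\|W\sigma\|^2\ge1/4$. This is at least $\lambda$ by (10), so (17) holds.

Otherwise, say $\delta_1>\delta$. By (16), $\sum_{j\ge2}\delta_j\le C\kappa$. Let $f(n)=\sigma_{(n,z'_2,\dots,z'_d)}$. Replacing one coordinate at a time gives $\mathbb P[\sigma_z\ne f(z_1)]\le C\kappa$. The function $y\mapsto\min\{\lambda,y^2\}$ is $2\sqrt\lambda$-Lipschitz, so (14) and (15) imply

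$$\|W\sigma\|^2\ge\mathbb E_{z'}\min\Big\{\lambda,\Big\|\sum_nA(n)f(n)\Big\|^2\Big\}-C\sqrt\lambda\,\kappa .$$

Now (17) follows from Lemma 4, (10) and $N_{i,n}\ge0$.

**Averaging over translates.** We have $\langle N_{i,n}\rangle=h\rho_i$. A mixed difference with steps $m\mathbf e_i$ and $m'\mathbf e_j$ has mean square

$$16\int\sin^2(mq_i/2)\sin^2(m'q_j/2)\,dS.$$

For $|m|\le Ch$, we have $\sin^2(mq_i/2)\le\min(1,m^2s_i)\le C\tau_i$. Thus $\langle\kappa\rangle\le C\int\chi\,dS$, and averaging (17) proves the lemma. ∎

Lemmas 5 and 6 give

$$\int Q\,dS\ge\eta\lambda(1-h\rho)+\eta\,(c-Ch^{-1/2})\int\chi\,dS,$$

which proves Proposition 2 for large $h$. ∎

### A.8 Proof of Theorem 1

Choose $h_0\ge3$ so that Theorem 2 and Proposition 2 apply to every $h\ge h_0$. Put $J_h^+=J_h+\eta\lambda h/2$. By (2), (6) and Proposition 2,

$$E_{J_h^+}(\sigma)=-\varepsilon+\Theta+\int Q\,dS+\eta\lambda h\rho\ \ge\ -\varepsilon+\eta\lambda+\Theta+c\eta\int\chi\,dS.\tag{18}$$

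**Both widths attain $-\varepsilon+\eta\lambda$.** Stripes of width $h$ or $h+1$ have $\Theta=0$. By (8), they also satisfy $\int Q\,dS=\eta\int u\,dS$. For width $h$, this integral is zero and $h\rho=1$.

For width $h+1$, the sequence $\zeta_n=\frac12(f(n)+f(n+h))$ equals $\pm1$ at exactly one of any $h+1$ consecutive sites, and vanishes at the others. Hence $\int u\,dS=\lambda/(h+1)=\lambda(1-h\rho)$. In both cases the energy is $-\varepsilon+\eta\lambda$.

**There are no other ground states at $J_h^+$.** By (18), a ground state has $\Theta=0$ and $\int\chi\,dS=0$. So $\sigma_z=f(z_i)$, and (9) applies. Moreover, equality holds throughout

$$\int R\,dS\ge\eta\int u\,dS\ge\eta\lambda(1-h\rho).$$

By (8), $P_hP_{h+1}$ vanishes on the spectrum of $f$. Equivalently,

$$f(n)+f(n+h)+f(n+h+1)+f(n+2h+1)=0\qquad\text{for all }n.\tag{19}$$

A run of length $h-1$, or of length at least $h+2$, would give $f(n)=f(n+h)=f(n+h+1)$ for some $n$. This contradicts (19), so every run has length $h$ or $h+1$.

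Now take a wall between $n+h$ and $n+h+1$. Equation (19) gives

$$f(n)f(n+h)=f(n+h+1)f(n+2h+1).$$

The left side is $+1$ exactly when the run before the wall has length $h+1$. The right side is $+1$ exactly when the run after it does. Adjacent runs therefore have equal lengths, which proves part 1.

**The remaining couplings.** The difference $E_J(h)-E_J(h+1)$ is strictly increasing in $J$. It vanishes at $J_h^+$, and it is positive at $J_{h+1}$ by Theorem 2. Hence $J_h<J_h^+<J_{h+1}$, and Lemma 2 shows that $J_h^+$ increases to $J_c$.

For $J_h^+<J<J_{h+1}^+$, the functional $E_J$ is a convex combination of $E_{J_h^+}$ and $E_{J_{h+1}^+}$ with positive weights. By part 1, their common minimizers are exactly the stripes of width $h+1$. These are therefore exactly the minimizers of $E_J$, which proves part 2. ∎
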